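# How many mediators can matter? Sharp dimension-free bounds for interventional effects mapped to a target trial

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional effects mapped to a target trial measure the risk reduction from shifting the distribution of one mediator, with or without flow-on to its causal descendants, or of all mediators jointly. In omics studies, any of many correlated mediators could be the one shifted. Their effects overlap, so it appears that all of them could be large. We ask how many can be. For binary mediators with conditional probabilities in $[\epsilon,1-\epsilon]$, we determine exactly which vectors of effects with flow-on are attainable. They are the same as for independent mediators, and the number of effects of size $\delta$ is at most of order $1/(\epsilon\delta^2)$. Without flow-on the order is $D/(\epsilon\delta^2)$, where $D$ is the highest order of log-linear interaction among the mediators. Both orders are attained. Neither bound restricts the number of mediators, the density of their network or the outcome model. Finally, when all mediators act in the same direction, we isolate a covariance term that governs the comparison with the joint intervention. Among mediators for which it is nonpositive, at most $\epsilon^{-1}\log(1/\tau)$ can each reproduce a joint effect $\tau$. When it is positive, a single-mediator intervention can outperform the joint one.

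**Keywords:** mediation, target trial, interventional effects, positivity, high-dimensional mediators, sharp bounds

## 1 Introduction

Cohort studies now measure dozens to thousands of biomarkers that may lie between an exposure and a disease, often in order to find those worth intervening on. A large benefit from shifting one biomarker is naturally read as evidence that it is a special target. Whether that reading is justified depends on how many other biomarkers could show the same benefit.

Interventional effects (VanderWeele et al., 2014; Vansteelandt and Daniel, 2017) give such benefits a precise meaning, and Moreno-Betancur et al. (2021) tied them to the arms of a target trial. Building on Díaz et al. (2021) and Benkeser and Ran (2021), Chen et al. (2025) developed machine learning estimators for three of these effects. Two shift a single mediator, with and without flow-on to its descendants. The third shifts all mediators together.

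The single-mediator effects are not shares of a total. With flow-on, a pathway through ten mediators is counted ten times, and interactions produce overlap even without flow-on. Methods for many mediators either assume sparsity (Zhang et al., 2016; Chakrabortty et al., 2018) or estimate each effect without restricting the collection (Loh et al., 2022). To our knowledge, it has not been asked which collections of effects are possible.

We show that the positivity assumption already used for estimation constrains them strongly. For effects with flow-on we find the attainable set exactly. For effects without flow-on we prove that the sum of squares is bounded linearly in the interaction order of the mediator distribution, and that linear growth occurs. This is the main technical result. We then compare the effects with flow-on with the effect of the joint intervention.

The closest causal work is D'Amour et al. (2021), who showed that positivity of the exposure restricts covariate imbalance. For independent mediators, our effects are rescaled Chow parameters, and our bounds reduce to classical level-one inequalities (Chow, 1961; Talagrand, 1996; O'Donnell, 2014). Influence theorems for dependent variables require monotonicity or rapid mixing, and give lower rather than upper bounds (Graham and Grimmett, 2006; Koehler et al., 2024). Chatterjee (2007) bounded the variance of related conditionally centred sums in pairwise models with an interaction matrix of bounded norm. Our bounds cover every interaction order under positivity alone.

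Section 2 recalls the study that raises the question, and Section 3 defines the estimands. Section 4 states the results, Section 5 returns to the study, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Motivating example: inflammation in the Longitudinal Study of Australian Children (LSAC)

Chen et al. (2025) studied 70 metabolites as mediators of the effect of overweight or obesity on high blood pressure in 978 adolescents. Their single target was the inflammatory marker GlycA. With a median cutoff, their ten-fold one-step estimates of the risk reduction were:

- 0.074 for shifting all metabolites;
- 0.064 for shifting GlycA with flow-on;
- 0.036 for shifting GlycA without flow-on.

They also suggested that the joint intervention is likely to do best when all mediators act on the outcome in the same direction.

Suppose the analysis were repeated with each metabolite as the target. How many could have an effect as large as that of GlycA (i) with flow-on and (ii) without it? And (iii) how many could come this close to the joint intervention?

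## 3 Defining the profile of interventional effects

### 3.1 Notation

Let $W$ denote baseline confounders, $A\in\{a^\star,a'\}$ the exposure and $Y\in[0,1]$ the outcome. Let $M=(M_1,\dots,M_K)$ be binary mediators listed in causal order. Write $M_{<k}$ for the mediators before $M_k$, and $M_{-k}$ for all but $M_k$. Define

$$
\begin{aligned}
b(m,w)&=E(Y\mid a',m,w), & q_k(w)&=P(M_k=1\mid a^\star,w),\\
r_k(z,w)&=P(M_k=1\mid a',M_{<k}=z,w), & \tilde r_k(z,w)&=P(M_k=1\mid a',M_{-k}=z,w).
\end{aligned}
$$

Let $E'$ denote expectation under $p(w)p(m,y\mid a',w)$, the trial arm with exposure and no mediator intervention. Put

$$\mu=E'(Y),\qquad \sigma^2=E'\big[\{b(M,W)-E'(Y\mid W)\}^2\big]\le\mu(1-\mu).$$

### 3.2 Hypothetical mediator interventions and target estimands

Both single-mediator interventions draw $M_k$ with probability $q_k(W)$. With flow-on, later mediators respond to the new value. Without it, all other mediators keep their distribution under exposure. The corresponding weights are

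$$
\Lambda_k'=\frac{q_k}{r_k}M_k+\frac{1-q_k}{1-r_k}(1-M_k),\qquad
\Lambda_k=\frac{q_k}{\tilde r_k}M_k+\frac{1-q_k}{1-\tilde r_k}(1-M_k).
$$

The identification formulas of Chen et al. (2025) for the three interventional indirect effects can then be written as

$$
\mathrm{IIE}_k'=\mu-E'(\Lambda_k'Y),\qquad \mathrm{IIE}_k=\mu-E'(\Lambda_kY),\qquad \mathrm{IIE}_{all}=\mu-\theta_{all},
$$

where $\theta_{all}=E\{\sum_m b(m,W)p(m\mid a^\star,W)\}$. We call the vector of effects over $k=1,\dots,K$ a *profile*. Our results concern these functionals of the observed distribution. Their causal interpretation needs the identification assumptions of that paper.

### 3.3 Positivity and interaction order

Fix $\epsilon\in(0,1/2]$ and let $\gamma=(1-\epsilon)/\epsilon$. Applied to each target in turn, the mediator positivity condition of Chen et al. (2025) takes one of two forms.

**Assumption 1** (Positivity with flow-on). *For every $k$, $\epsilon\le r_k\le1-\epsilon$.*

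**Assumption 2** (Positivity without flow-on). *For every $k$, $\epsilon\le\tilde r_k\le1-\epsilon$.*

Assumption 2 implies Assumption 1. Neither restricts $q_k$.

The mediators have *interaction order at most* $D\ge1$ if, for each $w$, $\log p(m\mid a',w)$ is a polynomial in $m$ of degree at most $D$. Conditional independence corresponds to $D=1$, and main-effects logistic regressions for the $\tilde r_k$ correspond to $D=2$. Every distribution satisfying Assumption 2 has order at most $K$.

## 4 Bounds on the profile

### 4.1 Attainable profiles of $\mathrm{IIE}_k'$

Let $\xi_1,\dots,\xi_K$ be independent Bernoulli($\epsilon$) variables. For $t\in[0,1]$, define

$$
\mathcal C(t)=\Big\{\big(t-E\{F(\xi)\mid\xi_k=1\}\big)_{k=1}^K:\ F:\{0,1\}^K\to[0,1],\ E F(\xi)=t\Big\}.
$$

**Theorem 4.1** (Effects with flow-on). *Over all distributions satisfying Assumption 1 with baseline risk $\mu$, the set of profiles $(\mathrm{IIE}_1',\dots,\mathrm{IIE}_K')$ is exactly $\mathcal C(\mu)$. Each of its points is attained with independent mediators. Moreover, with $\chi_k^2=E'(\Lambda_k'-1)^2$ and $0/0=0$,*

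$$
\sum_{k=1}^K\frac{(\mathrm{IIE}_k')^2}{\chi_k^2}\le\sigma^2,\qquad\text{and hence}\qquad \sum_{k=1}^K(\mathrm{IIE}_k')^2\le\gamma\sigma^2. \tag{1}
$$

Thus no cascade among the mediators produces a profile that independent mediators could not. The next lemma describes $\mathcal C(t)$. Let $Q_j$ be the quantile function of the Binomial($j,\epsilon$) distribution, and set

$$
\psi_j(t)=\int_0^t\Big\{1-\frac{Q_j(u)}{j\epsilon}\Big\}\,du.
$$

Write $\mathrm{kl}(a,\epsilon)$ for the Kullback–Leibler divergence of Bernoulli($a$) from Bernoulli($\epsilon$), and $x_+=\max(x,0)$.

**Lemma 1.** *Let $t>0$. The maximum over $\mathcal C(t)$ of the $j$-th largest coordinate is $\psi_j(t)$. Every $x\in\mathcal C(t)$ satisfies $x_k\le t$ and*

$$
\frac{\epsilon}{2}\sum_k\Big(\frac{x_k}{t}\Big)_+^2\ \le\ \sum_k\mathrm{kl}\big\{\epsilon(1-x_k/t),\epsilon\big\}\ \le\ \log\frac1t. \tag{2}
$$

This answers question (i): the $j$-th best target can reduce risk by $\psi_j(\mu)$ and by no more, whatever $K\ge j$ is. Lemma 1 is classical in substance, and for (2) we use the entropy argument of Impagliazzo et al. (2014). Section 1 of the Supplementary Material proves both results.

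The upper bounds use only that the ancestor sets are nested. They therefore allow continuous ancestors, and cover an analysis that dichotomises each biomarker in turn.

### 4.2 Bounds for $\mathrm{IIE}_k$

Inequality (1) holds because the weights $\Lambda_k'$ are uncorrelated. The weights $\Lambda_k$ condition on all other mediators and can be strongly correlated. The interaction order determines how much this matters.

**Theorem 4.2** (Effects without flow-on). *Suppose Assumption 2 holds.*

*(a) If the mediators have interaction order at most $D$, then*

$$
\sum_{k=1}^K\mathrm{IIE}_k^2\ \le\ \big\{\gamma+4(D-1)(\gamma-\sqrt\gamma)\big\}\sigma^2\ \le\ (4D-3)\gamma\sigma^2. \tag{3}
$$

*(b) If every $\tilde r_k$ is nondecreasing in the other mediators, then $\sum_k\mathrm{IIE}_k^2\le4\gamma\sigma^2$, whatever the interaction order.*

In part (a), every set of $D$ mediators may interact, with either sign, and the outcome model is arbitrary. Further mediators of any type that are not candidate targets can be included by conditioning on them along with $W$.

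The proof must control the total response of one conditional log odds to changes in all the other mediators. The pointwise bound for bounded polynomials is quadratic in the degree (Filmus et al., 2016), and would give $D^2$ in (3). We obtain $D$ by expressing the covariances of the weights as averages of the bilinear forms below.

**Lemma 2.** *Let $\phi:\{0,1\}^N\to\mathbb R$ have degree at most $d$, and let $e_j$ be the $j$-th unit vector. For all $u,v:\{0,1\}^N\to\mathbb C$,*

$$
\sum_{j=1}^N\Big|\sum_{y:\,y_j=0}u(y)\,v(y+e_j)\{\phi(y+e_j)-\phi(y)\}\Big|\le 2d\,\|\phi\|_\infty\|u\|\,\|v\|,
$$

*where $\|u\|^2=\sum_y|u(y)|^2$.*

The idea of treating such a form as a commutator comes from Aaronson et al. (2021), who used it to bound the spectral sensitivity of a Boolean function by its degree. Sections 2 and 3 of the Supplementary Material prove the lemma and the theorem.

The dependence of (3) on $D$ and $\epsilon$ cannot be improved.

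**Theorem 4.3** (Sharpness). *Let $\epsilon\le1/4$ and $K=ND$ for positive integers $N$ and $D$. There is a distribution satisfying Assumption 2, with interaction order at most $D$ and $b$ nondecreasing in $m$, for which*

$$
\mathrm{IIE}_k\ge\frac1{4\sqrt{1+16N\epsilon}}\qquad\text{for every }k.
$$

Section 4 of the Supplementary Material gives the construction. For $\delta\le1/12$, take $N=\lfloor1/(288\epsilon\delta^2)\rfloor\ge2$. All $ND$ effects are then at least $\delta$. When $D=1$ the two single-mediator estimands coincide. Together with (1), (3) and $\sigma^2\le1/4$, this gives Table 1 and answers question (ii).

| Estimand | Dependence among mediators | Number of effects of absolute size at least $\delta$ |
|---|---|---|
| $\mathrm{IIE}_k'$ | arbitrary | at most $1/(4\epsilon\delta^2)$ |
| $\mathrm{IIE}_k$ | every $\tilde r_k$ nondecreasing | at most $1/(\epsilon\delta^2)$ |
| $\mathrm{IIE}_k$ | interaction order at most $D$ | at most $D/(\epsilon\delta^2)$ |

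*Table 1: Bounds valid for every $K$ under the relevant positivity assumption. For $\epsilon\le1/4$ and $\delta\le1/12$, each is attained up to an absolute constant when $K$ is large enough.*

In particular, for fixed $\epsilon$ and $\delta$, all $K$ effects without flow-on can be large only if there are interactions of order proportional to $K$.

### 4.3 Comparison with $\mathrm{IIE}_{all}$

Let $r_k^\star(z,w)=P(M_k=1\mid a^\star,M_{<k}=z,w)$. We formalise a common direction of action as follows.

**Assumption 3** (Common direction). *For each $w$, $b(m,w)$ is nondecreasing in $m$, and $r_k^\star(z^\star,w)\le r_k(z,w)$ whenever $z^\star\le z$ coordinatewise.*

The second condition holds if neither exposure nor any ancestor lowers the probability of an adverse mediator level.

Given $W$, use independent uniform variables $V_1,\dots,V_K$ to generate

$$
M_k=\mathbb 1\{V_k\le r_k(M_{<k},W)\},\qquad M_k^\star=\mathbb 1\{V_k\le r_k^\star(M^\star_{<k},W)\}. \tag{4}
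$$

This standard monotone coupling is built from the observed distribution and makes no cross-world assumption. Define

$$
\begin{aligned}
\Delta_k(z,w)&=E(Y\mid a',M_{<k}=z,M_k=1,w)-E(Y\mid a',M_{<k}=z,M_k=0,w),\\
\kappa_k&=E\big[\mathrm{cov}\{r_k^\star(M^\star_{<k},W),\ \Delta_k(M_{<k},W)\mid W\}\big].
\end{aligned}
$$

**Theorem 4.4** (Single and joint interventions). *Suppose Assumptions 1 and 3 hold, and write $\tau=\mathrm{IIE}_{all}$.*

*(a) We have $\tau\ge0$ and $(\mathrm{IIE}_k'-\kappa_k)_{k=1}^K\in\mathcal C(\tau)$.*

*(b) Let $\tau>0$. Among mediators with $\kappa_k\le0$, no effect $\mathrm{IIE}_k'$ exceeds $\tau$, and at most $\log\tau/\log(1-\epsilon)$ equal it. The $j$-th largest is at most $\psi_j(\tau)$, and*

$$
\sum_{k:\,\kappa_k\le0}\Big(\frac{\mathrm{IIE}_k'}{\tau}\Big)_+^2\le\frac2\epsilon\log\frac1\tau.
$$

*The bound $\psi_j(\tau)$ is attained, with all $\kappa_k=0$, for every $\tau\le1-\epsilon^j$.*

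*(c) The term $\kappa_k$ cannot be dropped. For $K\ge2$, there is a distribution satisfying both assumptions with $\tau=0$ and*

$$
\mathrm{IIE}_k'=\frac{1-2\epsilon}{4(1-\epsilon)}\,\psi_{K-1}(1/2)\qquad(k=2,\dots,K).
$$

Section 5 of the Supplementary Material contains the proof. Part (a) answers question (iii): after subtracting $\kappa_k$, the exact constraint of Theorem 4.1 applies with the joint effect in place of the baseline risk.

The condition $\kappa_k\le0$ holds in each of these cases:

1. $M_k$ is independent of its ancestors among the unexposed, given $W$.
2. Its ancestors do not modify its total effect $\Delta_k$.
3. All $r_j$ and $r_j^\star$ are nondecreasing in $z$, and $\Delta_k$ is nonincreasing in $z$.

That a random draw of a mediator can change risk without any mediation is known (Vansteelandt and Daniel, 2017; Miles, 2023). Part (c) shows that this can affect all but one of the mediators at once, at a constant fraction of the largest possible size.

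## 5 Application to the LSAC study

We use the published point estimates to show the scale of the bounds. The calculations ignore sampling error, and the values of $\epsilon$ and $\mu$ are illustrative. They are not a reanalysis of the data.

With $\epsilon=0.1$ and $\mu=0.15$, inequality (1) allows at most 280 mediators an effect with flow-on of 0.064. This simple bound does not restrict a panel of 70 metabolites, but it would be unchanged for a panel of 100,000 markers.

The joint effect is more informative. Suppose the same estimates arose from binary mediators satisfying Assumption 3 with all $\kappa_k\le0$. When $\tau$ lies between the Binomial($j,\epsilon$) probabilities of no success and of at most one,

$$
\psi_j(\tau)=\tau-\frac{\tau-(1-\epsilon)^j}{j\epsilon}.
$$

For $\tau=0.074$ and $\epsilon=0.1$, this gives $\psi_{29}=0.0647$ and $\psi_{30}=0.0635$. At most 29 mediators could then do as well as GlycA, and 29 is possible. For $\epsilon=0.25$ the number is 10. Recovering 86% of the joint effect would therefore place GlycA in a limited group of targets, but would not single it out.

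## 6 Discussion

Positivity limits how many mediators can be good intervention targets. With flow-on, the limit does not depend on how the mediators influence one another. Without flow-on, it grows in proportion to their interaction order. Allowing flow-on may increase the effect of a given mediator, as it did for GlycA, yet it is the estimand without flow-on that can make every mediator appear important.

Several limits should be noted. The bounds concern effects, so they do not justify sparse models for the nuisance functions. Theorem 4.1 needs one causal order shared by all the analyses. Theorem 4.2(a) is sharp in order, but we have not determined its best numerical constant. It also needs uniform positivity, whereas (1) needs only bounded variances of the weights. Section 4 of the Supplementary Material gives a pairwise model with bounded weight variances in which every $\mathrm{IIE}_k$ exceeds $1/4$. Estimators of the whole profile that exploit these constraints remain to be developed.

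---

# SUPPLEMENTARY MATERIAL

## 1 Effects with flow-on (proofs of Theorem 4.1 and Lemma 1)

We first apply the acceptance rule of rejection sampling to all the weights at once.

**Lemma S1.** *Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_K$ be $\sigma$-fields. Suppose $\Omega_k$ is $\mathcal F_k$-measurable, $0\le\Omega_k\le1/\epsilon$ and $E(\Omega_k\mid\mathcal F_{k-1})=1$. If $T\in[0,1]$ has mean $t$, then $(t-E(\Omega_kT))_{k=1}^K\in\mathcal C(t)$.*

*Proof.* Take independent uniform variables $U_k$, independent of everything else, and set $\xi_k=\mathbb 1\{U_k\le\epsilon\Omega_k\}$. For any index set $J$, conditioning successively from the largest index downwards gives

$$
E\prod_{k\in J}\xi_k=\epsilon^{|J|}E\prod_{k\in J}\Omega_k=\epsilon^{|J|}.
$$

These moments determine the distribution of a binary vector, so the $\xi_k$ are independent Bernoulli($\epsilon$). The function $F(\xi)=E(T\mid\xi)$ takes values in $[0,1]$ and has mean $t$. Finally,

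$$E(F\mid\xi_k=1)=E(T\xi_k)/\epsilon=E(\Omega_kT).\qquad\square$$

*Proof of Theorem 4.1.* Under $E'$, the weights $\Lambda_k'$ satisfy Lemma S1 with $\mathcal F_k$ generated by $(W,M_1,\dots,M_k)$. Taking $T=Y$ shows that the profile lies in $\mathcal C(\mu)$.

Conversely, fix $F$ with mean $\mu$. Let $W$ be constant and $A$ a fair coin. Set $M_k=1-\xi_k$ in the exposed and $M_k=0$ in the unexposed, and let $b(m)=F(1-m)$. Then $r_k=1-\epsilon$ and $\Lambda_k'=\xi_k/\epsilon$, so $\mathrm{IIE}_k'=\mu-E(F\mid\xi_k=1)$.

For (1), the variables $\Lambda_k'-1$ are martingale differences. They are therefore orthogonal to one another and to functions of $W$. Since

$$
\mathrm{IIE}_k'=-E'\big[(\Lambda_k'-1)\{b(M,W)-E'(Y\mid W)\}\big],
$$

Bessel's inequality gives the first bound. The second follows because $0\le\Lambda_k'\le1/\epsilon$ and $E'\Lambda_k'=1$ imply $\chi_k^2\le1/\epsilon-1=\gamma$. $\square$

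*Proof of Lemma 1.* Let $F$ represent $x\in\mathcal C(t)$. Since $F\ge0$, we have $x_k\le t$. For a set $J$ of $j$ indices, put $B=\sum_{k\in J}\xi_k$. Then

$$
\frac1j\sum_{k\in J}x_k=t-\frac{E(FB)}{j\epsilon}.
$$

Choose $F_0$ with mean $t$ that equals 1 on $\{B<c\}$, a constant in $[0,1]$ on $\{B=c\}$, and 0 on $\{B>c\}$. Pointwise $(F-F_0)(B-c)\ge0$, so

$$E(FB)\ge E(F_0B)=\int_0^tQ_j(u)\,du.$$

The average of any $j$ coordinates is thus at most $\psi_j(t)$, and so is the $j$-th largest. By symmetry, $F_0$ makes all $j$ coordinates equal to $\psi_j(t)$.

For (2), consider the distribution with density $F/t$ relative to that of $\xi$. Its divergence from the distribution of $\xi$ is at most $\log(1/t)$, because $F\le1$. Its $k$-th marginal is Bernoulli$\{\epsilon(1-x_k/t)\}$. Divergence from a product distribution is at least the sum of the marginal divergences, which gives the right-hand inequality.

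For the left-hand inequality, $a\mapsto\mathrm{kl}(a,\epsilon)$ vanishes with its derivative at $\epsilon$. Its second derivative is $1/\{a(1-a)\}\ge1/\epsilon$ on $(0,\epsilon]$. Hence $\mathrm{kl}(a,\epsilon)\ge(\epsilon-a)_+^2/(2\epsilon)$. $\square$

## 2 An inequality on the discrete cube (proof of Lemma 2)

We use Bernstein's inequality (Zygmund, 1959): if $f(t)=\sum_{|l|\le n}c_le^{ilt}$ has complex coefficients, then $\sup_t|f'(t)|\le n\sup_t|f(t)|$ over real $t$.

*Proof.* On functions $\{0,1\}^N\to\mathbb C$, let $\Phi$ be multiplication by $\phi$, and let

$$(R_jv)(y)=\mathbb 1\{y_j=0\}\,v(y+e_j).$$

The $j$-th inner sum in the lemma is $u^\top[R_j,\Phi]v$, where $[R,\Phi]=R\Phi-\Phi R$. Choose complex numbers $c_j$ of modulus one so that the left-hand side equals $u^\top[\sum_jc_jR_j,\Phi]v$. Define the Hermitian operators

$$
h_j=c_jR_j+\bar c_jR_j^*,\qquad h_j'=-i(c_jR_j-\bar c_jR_j^*).
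$$

Then $c_jR_j=(h_j+ih_j')/2$. Both operators act on coordinate $j$ alone. Both square to the identity, because $R_j^2=0$ and $R_jR_j^*+R_j^*R_j=I$.

Put $H=\sum_jh_j$ and

$$f(t)=u^\top e^{itH}\Phi e^{-itH}v.$$

Since $e^{itH}$ is unitary, $|f(t)|\le\|\phi\|_\infty\|u\|\|v\|$.

Let $\Pi_j$ be multiplication by $y_j$. The operator $\Phi$ is a linear combination of products $\prod_{j\in J}\Pi_j$ with $|J|\le d$. Operators on different coordinates commute, so

$$
e^{itH}\Big(\prod_{j\in J}\Pi_j\Big)e^{-itH}=\prod_{j\in J}e^{ith_j}\Pi_je^{-ith_j}.
$$

As $e^{ith_j}=I\cos t+ih_j\sin t$, each factor is a trigonometric polynomial of degree at most two. Thus $f$ has degree at most $2d$, and Bernstein's inequality gives

$$
|u^\top[H,\Phi]v|=|f'(0)|\le2d\,\|\phi\|_\infty\|u\|\|v\|.
$$

The same bound holds for $H'=\sum_jh_j'$. The lemma follows from $\sum_jc_jR_j=(H+iH')/2$. $\square$

## 3 Effects without flow-on (proof of Theorem 4.2)

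*Proof.* We prove the bounds conditionally on $W=w$, with $\sigma^2$ replaced by the conditional variance of $b$. Averaging over $W$ and applying Jensen's inequality to each squared effect then gives the theorem. We omit $w$, and all probabilities below refer to $p(m\mid a',w)$.

**Step 1: reduction to a covariance matrix.** Let $M^{k\to c}$ be $M$ with coordinate $k$ set to $c$, and let $I_k^c=E\{b(M)-b(M^{k\to c})\}$. Then

$$
\mathrm{IIE}_k=(1-q_k)I_k^0+q_kI_k^1,\qquad\text{so}\qquad \mathrm{IIE}_k^2\le\max_c\,(I_k^c)^2. \tag{S1}
$$

Exchanging the two labels of a mediator preserves Assumption 2 and the interaction order. For part (a), we may therefore assume that every maximum is attained at $c=0$.

Put $\alpha_k=(1-M_k)/(1-\tilde r_k)-1$. For every function $h$,

$$
E\{\alpha_kh(M)\}=E\{h(M^{k\to0})-h(M)\}. \tag{S2}
$$

In particular, $E\alpha_k=0$ and $I_k^0=-\mathrm{cov}(\alpha_k,b)$. Let $G_{jk}=E(\alpha_j\alpha_k)$. The Cauchy–Schwarz inequality, applied to $\sum_kI_k^0\alpha_k$ and $b$, gives

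$$
\sum_k(I_k^0)^2\le\lambda_{\max}(G)\,\mathrm{var}(b). \tag{S3}
$$

The diagonal entries satisfy $G_{kk}=E\{\tilde r_k/(1-\tilde r_k)\}\le\gamma$.

**Step 2: the off-diagonal entries.** Fix $k$. For a value $y$ of $M_{-k}$, put

$$\phi(y)=\mathrm{logit}\,\tilde r_k(y),\qquad \nu(y)=P(M_k=0,M_{-k}=y).$$

The function $\phi$ is the difference of $\log p$ in coordinate $k$, so it has degree at most $D-1$. Also $\|\phi\|_\infty\le\beta$, where $\beta=\log\gamma$.

We have $\alpha_k=(1-M_k)(1+e^{\phi})-1$. For $j\ne k$, apply (S2) with index $j$ and $h=\alpha_k$ to obtain

$$
G_{jk}=-\sum_{y:\,y_j=0}\nu(y+e_j)\big\{e^{\phi(y+e_j)}-e^{\phi(y)}\big\}. \tag{S4}
$$

If $\beta=0$ these entries vanish and part (a) follows. Assume from now on that $\beta>0$.

**Step 3: separation of the two ends of each edge.** Write $y^+=y+e_j$. First,

$$
e^{\phi(y^+)}-e^{\phi(y)}=\{\phi(y^+)-\phi(y)\}\int_0^1e^{(1-s)\phi(y)}e^{s\phi(y^+)}\,ds.
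$$

Next, $\nu(y^+)/\nu(y)$ is a conditional odds of $M_j$ given all other mediators. Assumption 2 therefore gives

$$x:=\beta+\log\nu(y)-\log\nu(y^+)\ge0.$$

Let $\zeta$ be a Cauchy variable with scale $1/2$, so that $E_\zeta e^{i\zeta x}=e^{-|x|/2}$. Because $x\ge0$,

$$
\nu(y^+)=\sqrt{\gamma\,\nu(y)\nu(y^+)}\;e^{-x/2}
=\sqrt\gamma\;E_\zeta\big\{e^{i\zeta\beta}\,\nu(y)^{1/2+i\zeta}\,\nu(y^+)^{1/2-i\zeta}\big\}.
$$

Define $u_{s,\zeta}=\nu^{1/2+i\zeta}e^{(1-s)\phi}$ and $v_{s,\zeta}=\nu^{1/2-i\zeta}e^{s\phi}$. Substitution in (S4) yields

$$
G_{jk}=-\sqrt\gamma\int_0^1E_\zeta\Big[e^{i\zeta\beta}\sum_{y:\,y_j=0}u_{s,\zeta}(y)\,v_{s,\zeta}(y^+)\{\phi(y^+)-\phi(y)\}\Big]ds.
$$

The functions $u_{s,\zeta}$ and $v_{s,\zeta}$ do not depend on $j$, so Lemma 2 applies to the sum over $j$. With $n(s)=\sum_y\nu(y)e^{2s\phi(y)}$, it gives

$$
\sum_{j\ne k}|G_{jk}|\le2(D-1)\beta\sqrt\gamma\int_0^1\sqrt{n(s)\,n(1-s)}\,ds. \tag{S5}
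$$

**Step 4: evaluation of the integral.** Let $\nu_1(y)=\nu(y)e^{\phi(y)}=P(M_k=1,M_{-k}=y)$. For $s\le1/2$,

$$n(s)=\sum_y\nu^{1-2s}\nu_1^{2s}\le\sum_y(\nu+\nu_1)=1.$$

For $s\ge1/2$,

$$n(s)=\sum_y\nu_1e^{(2s-1)\phi}\le e^{(2s-1)\beta}.$$

The integral in (S5) is therefore at most

$$\int_0^1e^{|2s-1|\beta/2}\,ds=\frac{2(\sqrt\gamma-1)}{\beta}.$$

Hence $\sum_{j\ne k}|G_{jk}|\le4(D-1)(\gamma-\sqrt\gamma)$. The largest eigenvalue of $G$ is at most its largest absolute row sum, so (S1) and (S3) prove part (a).

**Step 5: nondecreasing conditional probabilities.** For part (b), keep the original labels. Equations (S3) and (S4) hold for any interaction order, and (S4) now gives $G_{jk}\le0$ for $j\ne k$. For a real vector $z$ with coordinatewise absolute value $|z|$, it follows that

$$
z^\top Gz\le2\sum_kG_{kk}z_k^2-|z|^\top G|z|\le2\gamma\sum_kz_k^2,
$$

because $G$ is positive semidefinite. Thus $\sum_k(I_k^0)^2\le2\gamma\,\mathrm{var}(b)$.

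Exchanging the labels of all mediators at once keeps every $\tilde r_k$ nondecreasing, so the same bound holds for $\sum_k(I_k^1)^2$. Adding the two bounds and using (S1) proves part (b). $\square$

## 4 Extremal distributions (proof of Theorem 4.3)

*Proof.* Let $W$ be constant and set all mediators to zero in the unexposed. In the exposed, divide the mediators into $N$ independent blocks of size $D$. Let $s_0=\lceil D/2\rceil$, and give a block configuration with sum $S$ probability proportional to $\gamma^{-|S-s_0|}$.

Changing one mediator multiplies this probability by $\gamma$ or $1/\gamma$, so Assumption 2 holds. The log probability is a sum of functions of $D$ binary variables, so the interaction order is at most $D$.

The binomial coefficient $\binom Ds$ is largest at $s_0$. Hence $P(S<s_0)$ and $P(S>s_0)$ are each at most $P(S=s_0)/(\gamma-1)$. Consequently,

$$
P(S=s_0)\ge\frac{\gamma-1}{\gamma+1}=1-2\epsilon\ge\frac12,\qquad
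\pi:=P(S<s_0)\le\frac1\gamma\le\frac{4\epsilon}3.
$$

Call a block *low* if $S<s_0$. Let $X$ be Binomial($N-1,\pi$), with mode $c$ and $p_0=P(X=c)$. Let $Y$ indicate that at most $c$ blocks are low. This outcome is nondecreasing in every mediator.

Setting $M_k$ to zero changes $Y$ exactly when its block has sum $s_0$, $M_k=1$, and exactly $c$ other blocks are low. Therefore

$$
\mathrm{IIE}_k=P(S=s_0)\,\frac{s_0}{D}\,p_0\ge\frac{p_0}4.
$$

Adding an independent Uniform(0,1) variable to $X$ gives a density bounded by $p_0$. Among such densities, the uniform density on an interval of length $1/p_0$ has the least variance. Thus $\mathrm{var}(X)+1/12\ge1/(12p_0^2)$. Since $\mathrm{var}(X)\le4N\epsilon/3$, we obtain $p_0\ge(1+16N\epsilon)^{-1/2}$. $\square$

**Bounded weight variances do not suffice.** Let $K$ be even, $S=\sum_kM_k$ and $q_k=0$. Take $p(m\mid a')\propto\exp\{-(S-K/2)^2\}$, which has interaction order two. Then

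$$P(S=K/2+l)\le e^{-l^2}P(S=K/2),\qquad |\mathrm{logit}\,\tilde r_k|\le2|S-K/2|+1.$$

Hence $\mathrm{var}(\Lambda_k)\le\sum_{l\in\mathbb Z}e^{-l^2+2|l|+1}$ for every $K$. Since $\sum_le^{-l^2}<2$, we also have $P(S=K/2)>1/2$. For $Y=\mathbb 1\{S\ge K/2\}$, every effect equals $P(S=K/2)/2>1/4$.

## 5 Comparison with the joint intervention (proof of Theorem 4.4)

*Proof.* **(a)** Use the coupling (4). Given $W$, the vectors $M$ and $M^\star$ have the exposed and unexposed mediator distributions. Assumption 3 and induction on $k$ give $M^\star\le M$. Therefore

$$T=b(M,W)-b(M^\star,W)$$

lies in $[0,1]$ and has mean $\tau$.

Let $\mathcal F_k$ be generated by $W$ and the first $k$ coordinates of both vectors. Abbreviate $r=r_k(M_{<k},W)$, $r^\star=r_k^\star(M_{<k}^\star,W)$ and $\Delta=\Delta_k(M_{<k},W)$. Given $\mathcal F_{k-1}$, the pair $(M_k,M_k^\star)$ equals $(1,1)$, $(1,0)$ and $(0,0)$ with probabilities $r^\star$, $r-r^\star$ and $1-r$.

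Let $\Omega_k$ equal $1$, $0$ and $(1-r^\star)/(1-r)$ on these three events. Then $0\le\Omega_k\le1/\epsilon$ and $E(\Omega_k\mid\mathcal F_{k-1})=1$. Weighting by $\Omega_k$ leaves the conditional probability of $M_k^\star=1$ at $r^\star$, and changes that of $M_k=1$ from $r$ to $r^\star$.

Later coordinates of each vector are generated from its own past and fresh uniform variables. Hence $E\{b(M,W)\mid\mathcal F_k\}$ depends only on $(W,M_1,\dots,M_k)$, and its difference between $M_k=1$ and $M_k=0$ is $\Delta$. Likewise, $E\{b(M^\star,W)\mid\mathcal F_k\}$ depends only on $(W,M^\star_1,\dots,M_k^\star)$. It follows that

$$
E\{\Omega_kb(M,W)\}=\mu-E\{(r-r^\star)\Delta\},\qquad E\{\Omega_kb(M^\star,W)\}=\theta_{all}.
$$

The same conditioning gives $\mathrm{IIE}_k'=E\{(r-q_k)\Delta\}$. Since $E(r^\star\mid W)=q_k$, we also have $\kappa_k=E\{(r^\star-q_k)\Delta\}$. Thus

$$
\tau-E(\Omega_kT)=E\{(r-r^\star)\Delta\}=\mathrm{IIE}_k'-\kappa_k,
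$$

and Lemma S1 proves part (a).

**(b)** Put $x_k=\mathrm{IIE}_k'-\kappa_k$. If $\kappa_k\le0$, then $\mathrm{IIE}_k'\le x_k$, so the upper bounds follow from Lemma 1. If in addition $\mathrm{IIE}_k'=\tau$, then $x_k=\tau$. Each such mediator contributes $\mathrm{kl}(0,\epsilon)=-\log(1-\epsilon)$ to the middle sum in (2), which bounds their number.

For attainment, use the independent construction in the proof of Theorem 4.1, with the function $F_0$ of mean $\tau$ from the proof of Lemma 1. This function is nonincreasing, so $b$ is nondecreasing. Since $r_k^\star=0$, Assumption 3 holds and $\kappa_k=0$.

If $\tau\le1-\epsilon^j$, then $\theta_{all}=F_0(1,\dots,1)=0$. The joint effect is therefore $\tau$, and $j$ single-mediator effects equal $\psi_j(\tau)$.

**(c)** Give the mediators the same distribution at both exposure levels, so that $\tau=0$. Let $M_1$ be a fair coin. Given $M_1$, let $M_2,\dots,M_K$ independently equal $M_1$ with probability $1-\epsilon$. Take

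$$b(m)=m_1F_0(1-m_2,\dots,1-m_K),$$

where $F_0$ attains $\psi_{K-1}(1/2)$. Assumptions 1 and 3 hold, and $q_k=1/2$.

Fix $k\ge2$. When $M_1=0$ we have $\Delta_k=0$. When $M_1=1$ we have $r_k-q_k=1/2-\epsilon$ and

$$
E(\Delta_k\mid M_1=1)=E(F_0\mid\xi_k=0)-E(F_0\mid\xi_k=1)=\frac{\psi_{K-1}(1/2)}{1-\epsilon}.
$$

Substitution in $\mathrm{IIE}_k'=E\{(r_k-q_k)\Delta_k\}$ gives the stated value. $\square$

**The three sufficient conditions for $\kappa_k\le0$.** In cases 1 and 2 of Section 4.3, one argument of the covariance is constant given $W$.

In case 3, induction in (4) shows that $M_{<k}$ and $M^\star_{<k}$ are nonincreasing in $(V_1,\dots,V_{k-1})$. Hence both $r^\star$ and $-\Delta$ are nonincreasing in these variables. Bounded nonincreasing functions of independent real random variables have nonnegative covariance (Harris, 1960), so $\kappa_k\le0$.
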